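# Gaussian Reference Measures for Infinite-Dimensional Continuous Normalizing Flows: Smooth Rigidity and Lipschitz Flexibility

Claude

*Autonomous unpublished manuscript*

**Abstract.** A prior generated by a neural ordinary differential equation on a Hilbert space has a density only relative to a reference measure. The existing theory uses the initial Gaussian measure and confines the velocity to its Cameron–Martin space. We ask which Gaussian measures can serve as the reference when this restriction is removed. For $C^1$ flows, they are exactly those whose covariance eigenvalues are comparable with the initial ones. Moreover, on the absolutely continuous part, the Jacobian is a compact perturbation of a linear transport between the two Gaussian measures. When the Jacobian differs from the identity by a Hilbert–Schmidt operator on the ambient space, as it does for every planar flow, we find the Lebesgue decomposition of the prior relative to each Gaussian measure. The classification fails for Lipschitz flows, even nearly isometric ones, but it survives for power-law eigenvalues.

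*Keywords:* functional continuous normalizing flow, Gaussian reference measure, Lebesgue decomposition, Bayesian inverse problem.

## 1. Introduction

Bayesian inversion for partial differential equations is naturally formulated on function spaces [21]. These spaces carry no Lebesgue measure, so priors and posteriors are described by Radon–Nikodym (RN) derivatives relative to a Gaussian measure. Likelihood-based training and samplers such as the preconditioned Crank–Nicolson (pCN) method [4] use this description.

Zhao et al. [23] constructed functional normalizing flows that admit such derivatives. Zhao, Jia and Zhou [22] then introduced functional continuous normalizing flows (f-CNFs), which transport a Gaussian measure $\mu$ along a neural ODE. They take $\mu$ itself as the reference, and prove equivalence for velocities that take values in, and are differentiable along, the Cameron–Martin space. In their experiments, the weights are therefore expanded in finitely many covariance eigenfunctions.

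Nothing in Bayes' formula requires the reference to be the initial measure. The maps $u\mapsto 2u$ and $u\mapsto u+m$, which illustrate singularity in [22], both produce priors that have a density relative to *another* Gaussian measure. This suggests a question. **Which Gaussian measures can be the reference for an f-CNF, and can a nonlinear flow reach any that an affine flow cannot?**

Most earlier work compares the transported measure with $\mu$ alone. Ramer [18] and Kusuoka [12] gave sufficient conditions for absolute continuity under nonlinear maps. Cruzeiro [5] and Ambrosio and Figalli [1] did so for flows. All of these assume Cameron–Martin valued displacements or velocities. Feyel et al. [7] showed that every absolutely continuous probability measure is the image of $\mu$ under *some* map with Cameron–Martin valued displacement, which gives no information about a prescribed map. Singularity has been studied for particular transformations, including maps with a rotation part [13], the Szegő flow [3] and linear transport equations [6].

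For two different measures, Milman [16] compared the spectra of the weighted Laplacians when a Lipschitz map transports one measure exactly onto the other. In our problem the transported measure only has to overlap the second measure, with an arbitrary density. We know of no earlier classification of Gaussian measures under this relation.

In this paper we give such a classification. The main idea is to compare the Gaussian divergences of two vector fields, one built from the flow and one from its inverse. Their bilinear terms cancel, and the remainder is an approximate intertwining relation between the two covariances. Our contributions are the following.

1. We prove that a Gaussian measure can be reached by a $C^1$ flow if and only if it can be reached by an affine flow. The linear part can be chosen to agree with the Jacobian modulo compact operators.
2. For Hilbert–Schmidt perturbations of the identity, we give a necessary and sufficient condition for absolute continuity, together with the RN derivative. No differentiability in the Cameron–Martin norm is assumed. This covers the planar flows of [22] with arbitrary weights.
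3. We construct bounded Lipschitz velocities, as allowed in the basic setting of [22], that reach Gaussian measures inaccessible to every $C^1$ diffeomorphism. We also show that this cannot happen for power-law eigenvalues.

Section 2 states the main theorems, and Section 3 applies them to f-CNF priors. Section 4 gives examples, and Section 5 concludes. The proofs are in the appendices.

## 2. Reference Measures for Functional Continuous Normalizing Flows

### 2.1. Basic Setting

Let $X$ be a real, separable, infinite-dimensional Hilbert space with norm $|\cdot|$. All Gaussian measures on $X$ are assumed to have injective covariance. We fix
$$\mu=\mathcal N(0,C),\qquad \nu=\mathcal N(m,Q).$$
The eigenvalues of $C$ and $Q$, in nonincreasing order, are $\lambda_k$ and $q_k$, with orthonormal eigenvectors $e_k$ and $e_k'$. The projections onto the first $n$ eigenvectors are $P_n$ and $P_n'$. The Cameron–Martin spaces are $H=C^{1/2}X$ and $H_\nu=Q^{1/2}X$, and $|u|_H=|C^{-1/2}u|$.

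We write $\mathfrak S_p$ for the Schatten class **on $X$**, with norm $\|\cdot\|_p$, and $\mathfrak S_\infty$ for the compact operators. The notation $a\asymp b$ means that $a/b$ is bounded above and away from zero.

Let $h:X\times[0,1]\to X$ be continuous, and Lipschitz in its first variable uniformly in $t$. The equation
$$\frac{dv(t)}{dt}=h(v(t),t),\qquad v(0)=u,$$
defines a bi-Lipschitz homeomorphism $f(u)=v(1)$. We put
$$g=f^{-1},\qquad T(u)=f(u)-u,\qquad \mu_f=f_\#\mu .$$
If the Fréchet derivative $Dh$ exists and is norm continuous in $(u,t)$, then $f$ is a $C^1$ diffeomorphism. If $Dh$ is also bounded in $\mathfrak S_p$, the variational equation gives $DT(u)\in\mathfrak S_p$ for all $u$.

**Definition 2.1.** Let $\mathcal A_\nu$ be the Borel set, unique up to $\mu$-null sets, such that
$$f_\#(\mu|_{\mathcal A_\nu})\ll\nu,\qquad f_\#(\mu|_{X\setminus\mathcal A_\nu})\perp\nu .$$
Let $\mathcal L(C,Q)$ be the set of bounded invertible operators $L$ with $LCL^*=Q$.

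Thus $\nu$ is a reference measure for $\mu_f$ precisely when $\mu(\mathcal A_\nu)=1$.

### 2.2. Linearization

**Theorem 2.2.** *Let $f$ be a $C^1$ diffeomorphism of $X$ such that $\mu_f$ and $\nu$ are not mutually singular.*

*(a) For $\mu$-almost every $u\in\mathcal A_\nu$, there is $L\in\mathcal L(C,Q)$ such that $Df(u)-L$ is compact.*

*(b) If $2\le p\le\infty$ and $DT(u)\in\mathfrak S_p$ for all $u$, there is $L\in\mathcal L(C,Q)$ with $L-I\in\mathfrak S_p$.*

This answers the question for smooth flows.

**Corollary 2.3.** *The following are equivalent:*

- *some $C^1$ diffeomorphism $f$ satisfies $\mu_f\not\perp\nu$;*
- *some flow with affine velocity satisfies $\mu_f=\nu$;*
- *$q_k\asymp\lambda_k$.*

*Under the hypotheses of Theorem 2.2(b), the sequence $\log(q_k/\lambda_k)$ tends to zero and belongs to $\ell^p$.*

### 2.3. The Radon–Nikodym Derivative

For a $C^1$ map $V:X\to P_nX$, the Gaussian divergence is
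$$\delta V(u)=\operatorname{Tr}DV(u)-\langle u,C^{-1}V(u)\rangle .$$
We write $\det_2$ for the regularized determinant (see Appendix A.1).

**Theorem 2.4.** *Let $f$ be a $C^1$ diffeomorphism with $DT(u)\in\mathfrak S_2$ for all $u$.*

*(a) If no $L\in\mathcal L(C,Q)$ has $L-I\in\mathfrak S_2$, then $\mu_f\perp\nu$. Otherwise, for any such $L$, up to a $\mu$-null set,*
$$\mathcal A_\nu=\{u: f(u)-m-Lu\in H_\nu\}.$$

*(b) In particular, $\mathcal A_\mu=\{u:T(u)\in H\}$. On this set, $\delta(P_nT)$ converges in measure to a finite limit $\delta T$. The absolutely continuous part of $\mu_f$ satisfies, for almost every $u\in\mathcal A_\mu$,*
$$\frac{d\mu_f^{\rm ac}}{d\mu}(f(u))=|\det{}_2Df(u)|^{-1}\exp\Big(\tfrac12|T(u)|_H^2-\delta T(u)\Big).\tag{2.1}$$

**Remark 2.5.** For translations, (b) is the Cameron–Martin theorem. In general, it shows that the usual hypothesis $T(u)\in H$ is necessary within this class. It also applies to maps that are nowhere differentiable in the $H$-norm. For example,
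$$T(u)=\sum_{k\ge2}2^{-k}\sqrt{\lambda_k}\,\sin(2^k\langle u,e_1\rangle)\,e_k$$
satisfies our hypotheses and takes values in $H$, while $DT(u)e_1\notin H$ for every $u$.

### 2.4. Lipschitz Flows

Without the $C^1$ assumption, the answer depends on the spectrum. Put $\Psi_C(t)=\sum_k\log(1+\lambda_k/t)$, and define $\Psi_Q$ likewise.

**Theorem 2.6.** *(a) If $f$ is a bi-Lipschitz homeomorphism and $\mu_f\not\perp\nu$, then $\Psi_Q\asymp\Psi_C$ on $(0,1]$. If also $\lambda_k\asymp k^{-\alpha}$ with $\alpha>1$, then $q_k\asymp\lambda_k$.*

*(b) Suppose that $\liminf_k\lambda_{k+1}/\lambda_k=0$, and let $0<\varepsilon<1$. There are a bounded, autonomous, Lipschitz velocity $h$ and a centered Gaussian measure $\nu$ such that*
$$e^{-\varepsilon}|u-u'|\le|f(u)-f(u')|\le e^{\varepsilon}|u-u'|,\qquad \mu_f\sim\nu,\qquad \liminf_k\frac{q_k}{\lambda_k}=0 .$$
*Consequently, every $C^1$ diffeomorphism sends $\mu$ to a measure singular to $\nu$.*

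## 3. Inverse Problem and Bayesian Prior

### 3.1. Planar Flows with Unrestricted Weights

The architecture in [22, (5.1)] is
$$h(v,t)=\sum_{i=1}^{d}a_i(t)\tanh\big(\langle v,w_i(t)\rangle+b_i(t)\big).\tag{3.1}$$
We allow arbitrary continuous $a_i,w_i:[0,1]\to X$ and $b_i:[0,1]\to\mathbb R$. Then $Dh$ is bounded and continuous in $\mathfrak S_1$, so Theorem 2.4 applies. Liouville's formula turns the right side of (2.1) into
$$\exp\Big(\tfrac12|T(u)|_H^2+\lim_n\langle P_nu,P_nT(u)\rangle_H-\int_0^1\operatorname{Tr}Dh(v(t),t)\,dt\Big),$$
with the limit taken in measure. This is the formula of [22, Theorem 2.8], with the trace computed on $X$. It therefore holds whenever the prior has a density relative to $\mu$ at all.

For constant weights, the criterion can be read off from the network.

**Theorem 3.1.** *Suppose that the parameters in (3.1) do not depend on $t$, and that the $w_i$ are nonzero and pairwise nonparallel. If every $a_i$ belongs to $H$, then $\mu_f\sim\mu$. Otherwise, $\mu_f$ is singular to every Gaussian measure.*

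### 3.2. Consequences for Prior Learning

If the likelihood is positive and bounded, the posterior is equivalent to $\mu_f$. The results above therefore also determine the Gaussian measures relative to which the posterior can be written for pCN sampling in the original variable.

Consider the covariance $C=(I-\kappa\Delta)^{-2}$ on $(0,1)$ with Neumann conditions, as in [22]. Suppose that the data law is absolutely continuous relative to a Gaussian measure with covariance $Q=\sigma^2(I-\kappa'\Delta)^{-s}$.

- If $s\ne2$, every Lipschitz flow produces a prior singular to the data law, by Theorem 2.6(a).
- If $s=2$ but $\sigma\kappa\ne\kappa'$, the same holds for every $C^1$ flow with compact $Dh$, by Corollary 2.3.

Neither obstruction depends on the width of the network or on any truncation.

## 4. Examples

### 4.1. Sharpness of the Hilbert–Schmidt Condition

Both inclusions in $\mathcal A_\mu=\{T\in H\}$ fail if $\mathfrak S_2$ is replaced by $\bigcap_{p>2}\mathfrak S_p$. Put $\xi_k=\langle u,e_k\rangle/\sqrt{\lambda_k}$ and $\theta_k=1/(2\sqrt k)$.

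First suppose that $\lambda_{2k-1}\asymp\lambda_{2k}$, and rotate each pair $(\xi_{2k-1},\xi_{2k})$ by the angle $\theta_k$. This map preserves $\mu$, but almost surely
$$|T(u)|_H^2=\sum_k4\sin^2(\theta_k/2)(\xi_{2k-1}^2+\xi_{2k}^2)=\infty .$$

Next, replace each $\xi_k$ by $\xi_k+\tau_k$, where $\tau_k=\theta_kk^{-1}\sin(k\xi_k)$. This is a $C^1$ diffeomorphism with $T(u)\in H$ everywhere and $DT=\operatorname{diag}(\theta_k\cos k\xi_k)$. The $k$th marginal of $g_\#\mu$ has relative density
$$\rho_k=(1+\theta_k\cos k\xi_k)\,e^{-\xi_k\tau_k-\tau_k^2/2}.$$
Since $\mathbb E(\sqrt{\rho_k}-1)^2=(1+o(1))\theta_k^2/8$ is not summable, Kakutani's theorem gives $\mu_f\perp\mu$.

### 4.2. A Single Neuron without a Dichotomy

With time-dependent weights, the prior need not be either equivalent or singular to $\mu$. For real $x$, put
$$z=\tanh x,\qquad \varrho(x)=\frac{z}{2+\sqrt{4-z^2}}.$$
Fix $x_0>0$ and indices $2\le j_1<j_2<\cdots$ with $\lambda_{j_k}\le e^{-k^2}$. In (3.1), take $d=1$, $w=e_1$, $\tanh b(t)=\frac12\cos2\pi t$ and
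$$a(t)=\sum_{k\ge1}\varrho(x_0)^{-k}\sqrt{\lambda_{j_k}}\cos(2\pi kt)\,e_{j_k}.$$
The coordinate $x=\langle u,e_1\rangle$ is conserved. For $x\ne0$,
$$\tanh(x+b(t))=\frac1z-\frac{1-z^2}{z\,(1+\frac z2\cos2\pi t)} .$$
By the Poisson kernel expansion, the $k$th cosine coefficient of this function is $(-\varrho(x))^k$ times a nonzero factor independent of $k\geq1$. Hence
$$|T(u)|_H^2=c(x)\sum_{k\ge1}\big(\varrho(x)/\varrho(x_0)\big)^{2k},\qquad c(x)>0 .$$
It follows that $\mathcal A_\mu=\{|\langle u,e_1\rangle|<x_0\}$. The absolutely continuous part can thus have any mass in $(0,1)$, although the weights are real analytic in $t$.

## 5. Conclusion

Smooth flows reach exactly the Gaussian reference measures that affine flows reach. For planar flows, the displacement alone determines where the prior has a density. Lipschitz flows can reach more.

We have not obtained a complete classification in the Lipschitz case. Theorem 2.6 settles power-law spectra and shows that the smooth answer is false in general, but the exact condition for an arbitrary spectrum remains open.

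## Appendix A. Linearization of Smooth Flows

### A.1. Determinants and a Divergence Estimate

We use the following facts from [20]. The function $A\mapsto\det_2(I+A)$ is continuous on $\mathfrak S_2$, and is nonzero exactly when $I+A$ is invertible. It equals $\det(I+A)e^{-\operatorname{Tr}A}$ on $\mathfrak S_1$, and
$$\det{}_2(I+A)\det{}_2(I+B)=\det{}_2\big((I+A)(I+B)\big)e^{\operatorname{Tr}AB}.\tag{A.1}$$
If $\|A\|\le\frac12$, the series $\sum_{k\ge2}(-1)^{k-1}\operatorname{Tr}A^k/k$ gives $|\log\det_2(I+A)|\le\|A\|_2^2$.

The first part of the next lemma is the standard starting point of Ramer-type theorems [18, 2]. We use it with derivatives measured on $X$.

**Lemma A.1.** *Let $V:X\to P_nX$ be $C^1$, let $E$ be Borel, and put*
$$\Lambda_V=|\det{}_2(I+DV)|\exp\big(\delta V-\tfrac12|V|_H^2\big).$$

*(i) If $I+V$ is injective on $E$, then $\int_E\phi(u+V(u))\Lambda_V\,d\mu\le\int\phi\,d\mu$ for all Borel $\phi\ge0$.*

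*(ii) If $V|_E$ is $\frac12$-Lipschitz and $\|DV\|\le\frac12$ on $E$, then for $r>0$,*
$$\mu\big\{u\in E:|\delta V|>r+\tfrac12|V|_H^2+\|DV\|_2^2\big\}\le2e^{-r}.$$

*Proof.* The map $I+V$ preserves each fibre $z+P_nX$ with $z\perp P_nX$. On a fibre, $\Lambda_V(u)$ is the absolute Jacobian times the ratio of the Gaussian densities at $u+V(u)$ and $u$. The area formula and Fubini's theorem give (i).

In (ii), both maps $I\pm V$ are injective on $E$, so $\int_E\Lambda_{\pm V}\,d\mu\le1$. On $E$ we also have
$$\log\Lambda_{\pm V}\ge\pm\delta V-\tfrac12|V|_H^2-\|DV\|_2^2 .$$
Markov's inequality finishes the proof. ∎

We will repeatedly *localize* as follows. Every Borel subset of $\mathcal A_\nu$ of positive measure contains a compact set $E$ of positive measure such that
$$f_\#(\mu|_E)\le M\nu\tag{A.2}$$
for some $M\ge1$. Any finite list of real Borel functions can be assumed bounded on $E$. Since $C^1$ maps are Lipschitz on compact sets, we may enlarge $M$ to bound the Lipschitz constants and derivatives of finitely many $C^1$ maps on $E$ and $f(E)$.

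### A.2. Two Operator Lemmas

Let $\mathcal Z$ be the linear space of operators $Z$ with $Z=P_nZP_n'$ for some $n$. Let $\mathcal V$ be the closed linear space of pairs of bounded operators $(G,F)$ with
$$GQ=CF^*.$$
Pairs carry the maximum of the two operator norms. The first lemma follows the argument used by Rudin for $H^\infty+C$ [19].

**Lemma A.2.** *The space $\mathcal V+(\mathfrak S_\infty\times\mathfrak S_\infty)$ is closed.*

*Proof.* The contraction $\pi_n(G,F)=(P_nGP_n',P_n'FP_n)$ preserves $\mathcal V$. Its values are compact pairs, and $\pi_nk\to k$ for every compact pair $k$.

Let $x=a+k$ with $a\in\mathcal V$ and $k$ compact. For large $n$,
$$a'=a-\pi_na=(x-\pi_nx)-(k-\pi_nk)$$
lies in $\mathcal V$ and has norm at most $3\|x\|$, provided $x\neq0$. The pair $x-a'$ is compact, with norm at most $4\|x\|$. Hence every absolutely convergent series in the sum space converges in that space. ∎

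The second lemma uses the spectral argument for symmetrizable operators, as in [15].

**Lemma A.3.** *Let $F_0$ be invertible, and let $(G,F)\in\mathcal V$ satisfy $F-F_0\in\mathfrak S_p$ and $G-F_0^{-1}\in\mathfrak S_p$. Then some $L\in\mathcal L(C,Q)$ satisfies $L-F_0\in\mathfrak S_p$.*

*Proof.* For $Z\in\mathcal Z$, the pair $(G+CZ,F+QZ^*)$ satisfies the same hypotheses. The operators $QZ^*$ are norm dense in $\mathfrak S_\infty$. We may therefore assume that $F$ is so close to $F_0$ that it is invertible.

Put $Y=FG$. Then $Y-I\in\mathfrak S_p$ and
$$YQ=FCF^*=QY^*.$$
If $Y^*x=\zeta x$ for a nonzero $x$ in the complexification, then $\zeta\langle Qx,x\rangle=\langle CF^*x,F^*x\rangle>0$. Since $Y-I$ is compact, the spectrum of $Y$ lies in $(0,\infty)$.

Define $R=Y^{-1/2}$ by the Taylor series of $\zeta^{-1/2}$ about a positive point larger than the spectral radius. The coefficients are real, so $RQ=QR^*$. The function $\zeta^{-1/2}-1$ vanishes at $1$, so $R-I\in\mathfrak S_p$. Thus $L=RF$ is invertible, $L-F_0\in\mathfrak S_p$, and
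$$LCL^*=RYQR^*=RYRQ=Q .\qquad∎$$

### A.3. Proof of Theorem 2.2

Replacing $f$ by $f-m$, we assume $m=0$. For $Z\in\mathcal Z$, write
$$\langle Z,A\rangle=\operatorname{Tr}(Z^*A),\qquad [Z]_p=\|ZQ\|_p+\|CZ\|_p .$$
Note that $\langle Z,AQ+CB\rangle=\langle ZQ,A\rangle+\langle CZ,B\rangle$.

**Step 1.** We claim that for each Borel set $E\subset\mathcal A_\nu$ of positive measure there is a constant $c$ with the following property. For every $Z\in\mathcal Z$, some $u\in E$ satisfies
$$\big|\langle Z,\ Df(u)^{-1}Q-C\,Df(u)^*\rangle\big|\le c\,[Z]_2 .\tag{A.3}$$

Localize so that (A.2) holds and $M$ bounds the Lipschitz constants and derivatives of $f$ on $E$ and of $g$ on $f(E)$. By homogeneity, assume $[Z]_2=1/(2M)$. Define
$$V(u)=CZf(u),\qquad W(y)=QZ^*g(y).$$
Lemma A.1(ii) applies to $V$ on $E$ under $\mu$, and to $W$ on $f(E)$ under $\nu$. On these sets both derivatives have Hilbert–Schmidt norm at most $\frac12$.

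Let $\delta_\nu$ be the divergence associated with $\nu$. For $y=f(u)$,
$$\delta V(u)=\operatorname{Tr}(CZ\,Df(u))-\langle u,Zy\rangle,$$
$$\delta_\nu W(y)=\operatorname{Tr}(QZ^*Df(u)^{-1})-\langle y,Z^*u\rangle .$$
The last terms are equal. Hence the left side of (A.3) is $|\delta_\nu W(f(u))-\delta V(u)|$.

Moreover, $\|C^{1/2}ZQ^{1/2}\|_2^2=\langle CZ,ZQ\rangle\le1$. Together with (A.2), this gives
$$\int_E\big(|V(u)|_H^2+|W(f(u))|_{H_\nu}^2\big)\,d\mu\le M+1 .$$
Choose $r$ such that $(M+1)(2e^{-r}+r^{-1})<\mu(E)$. Then some $u\in E$ avoids both exceptional sets of Lemma A.1(ii) and makes the last integrand at most $r$. At this point,
$$|\delta V(u)|+|\delta_\nu W(f(u))|\le3r+1 .$$
This proves (A.3) with $c=2M(3r+1)$, which does not depend on $Z$.

**Step 2.** We prove (a) at every point $u_0$ of the support of $\mu|_{\mathcal A_\nu}$. Put $F_0=Df(u_0)$ and fix $\varepsilon>0$. Take a ball around $u_0$ on which $Df$ and $(Df)^{-1}$ are within $\varepsilon$ of $F_0$ and $F_0^{-1}$. Step 1, applied to the intersection of this ball with $\mathcal A_\nu$, yields
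$$|\langle Z,F_0^{-1}Q-CF_0^*\rangle|\le\varepsilon[Z]_1+c_\varepsilon[Z]_2\qquad(Z\in\mathcal Z).$$

Embed $\mathcal Z$ into the $\ell^1$-sum $\mathfrak S_1\oplus\mathfrak S_1\oplus\mathfrak S_2\oplus\mathfrak S_2$ by
$$Z\mapsto(\varepsilon ZQ,\ \varepsilon CZ,\ c_\varepsilon ZQ,\ c_\varepsilon CZ).$$
The Hahn–Banach theorem and trace duality give operators $B_1,B_2$ of norm at most $\varepsilon$, and $K_1,K_2\in\mathfrak S_2$, with
$$F_0^{-1}Q-CF_0^*=(B_1+K_1)Q+C(B_2+K_2).$$
Here we used that $\mathcal Z$ separates bounded operators. Equivalently,
$$(F_0^{-1}-B_1-K_1,\ F_0+B_2^*+K_2^*)\in\mathcal V .$$
Since $\varepsilon$ is arbitrary, Lemma A.2 shows that $(F_0^{-1},F_0)$ differs from an element of $\mathcal V$ by a compact pair. Lemma A.3 with $p=\infty$ proves (a).

**Step 3.** The case $p=\infty$ of (b) follows from (a). Let $p<\infty$, with conjugate exponent $p'\le2$. Choose $E\subset\mathcal A_\nu$ of positive measure on which $\|Df-I\|_p$ and $\|(Df)^{-1}-I\|_p$ are bounded. Since $[Z]_2\le[Z]_{p'}$, (A.3) gives
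$$|\langle Z,Q-C\rangle|\le c'[Z]_{p'}\qquad(Z\in\mathcal Z).$$
By the same duality argument, $Q-C=K_1Q+CK_2$ with $K_1,K_2\in\mathfrak S_p$. Now apply Lemma A.3 to $(I-K_1,I+K_2^*)$ with $F_0=I$. ∎

### A.4. Proof of Corollary 2.3

If $\mu_f\not\perp\nu$, Theorem 2.2 gives $L\in\mathcal L(C,Q)$. The min–max principle then gives
$$\|L^{-1}\|^{-2}\le q_k/\lambda_k\le\|L\|^2 .$$

Conversely, if $q_k\asymp\lambda_k$, then $Le_k=\sqrt{q_k/\lambda_k}\,e_k'$ defines an element of $\mathcal L(C,Q)$. The open set of invertible operators is connected [11], so it contains a $C^1$ path $L_t$ from $I$ to $L$. The velocity $h(v,t)=m+\dot L_tL_t^{-1}(v-tm)$ gives $f(u)=m+Lu$, and hence $\mu_f=\nu$.

For the last assertion, take $L$ from Theorem 2.2(b). Then $A=\frac12\log(L^*L)\in\mathfrak S_p$. Let $\lambda_k(t)$ be the ordered eigenvalues of $e^{tA}Ce^{tA}$, so that $\lambda_k(0)=\lambda_k$ and $\lambda_k(1)=q_k$. By analytic perturbation theory [9], each $\lambda_k(t)$ is continuous and piecewise analytic. For all but countably many $t$, there are orthonormal eigenvectors $e_k(t)$ with
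$$\frac d{dt}\log\lambda_k(t)=2\langle Ae_k(t),e_k(t)\rangle .$$
This sequence tends to zero and has $\ell^p$ norm at most $2\|A\|_p$. Integrate in $t$, using dominated convergence and Minkowski's inequality. ∎

## Appendix B. Lebesgue Decomposition of the Prior

### B.1. Proof of Theorem 2.4

The first assertion of (a) follows from Theorem 2.2(b). Since $LH=H_\nu$, the second follows by applying (b) to $L^{-1}(f-m)$. It remains to prove (b).

Put $S=g-I$ and $\Omega=\{T\in H\}$. For $y=f(u)$, we have
$$S(y)=-T(u),\qquad DT(u)+DS(y)=-DT(u)DS(y).$$
In particular $DS(y)\in\mathfrak S_2$, and the definition of $\delta$ gives
$$\delta(P_nT)(u)+\delta(P_nS)(y)=|P_nT(u)|_H^2-\operatorname{Tr}\big(P_nDT(u)DS(y)\big).\tag{B.1}$$

**Step 1: necessity.** Suppose that $\mu(\mathcal A_\mu\setminus\Omega)>0$. Localize to $E\subset\mathcal A_\mu\setminus\Omega$ so that (A.2) holds with $\nu=\mu$. We may assume that $M$ bounds the Lipschitz constants of $T|_E$ and $S|_{f(E)}$, and the Hilbert–Schmidt norms of their derivatives on these sets.

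Put $s=1/(2M)$, and choose $r$ with $2(M+1)e^{-r}\le\mu(E)/2$. Apply Lemma A.1(ii) to $sP_nT$ on $E$ and to $sP_nS$ on $f(E)$. By (B.1),
$$s|P_nT|_H^2\le sM^2+2r+s^2|P_nT|_H^2+2s^2M^2$$
on a subset of $E$ of measure at least $\mu(E)/2$. Since $s<1$, this bounds $|P_nT|_H$ on that subset by a constant independent of $n$. But $|P_nT|_H$ increases to infinity everywhere on $E$, a contradiction.

**Step 2: the divergence.** Let $E\subset\Omega$ be compact, and put $R_n=(I-P_n)T$. The set $T(E)$ is compact, and $DT(E)$ is a norm compact set of compact operators. Hence $R_n$ and $DR_n$ tend to zero uniformly on $E$.

The Lipschitz constant of $R_n|_E$ also tends to zero. To see this, fix $\varepsilon>0$ and choose $\varrho>0$ such that $\|DT(w)-DT(u)\|\le\varepsilon$ whenever $u\in E$ and $|w-u|\le\varrho$. Difference quotients at distance at most $\varrho$ are bounded by $\varepsilon+\sup_E\|DR_n\|$. The others are bounded by $2\sup_E|R_n|/\varrho$.

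For $l>n$ with $n$ large, Lemma A.1(ii) therefore applies to $(P_l-P_n)T/\varepsilon$ with $r=\varepsilon^{-1/2}$. Outside a subset of $E$ of measure at most $2e^{-1/\sqrt\varepsilon}$, it gives
$$|\delta(P_lT)-\delta(P_nT)|\le\sqrt\varepsilon+\varepsilon^{-1}\big(\tfrac12|R_n|_H^2+\|DR_n\|_2^2\big).$$
The bracket tends to zero pointwise on $E$. Thus $\delta(P_nT)$ is Cauchy in measure on $E$, and hence on $\Omega$. It follows that, in measure on $\Omega$,
$$\Lambda_{P_nT}\to\Lambda_T:=|\det{}_2Df|\exp\big(\delta T-\tfrac12|T|_H^2\big)\in(0,\infty).$$

**Step 3: sufficiency.** Since $g$ is Lipschitz on $f(E)$, the map $I+P_nT=f-R_n$ is injective on $E$ for large $n$. Apply Lemma A.1(i) and Fatou's lemma along a subsequence. For bounded continuous $\phi\ge0$, this gives
$$\int_E\phi(f(u))\Lambda_T(u)\,d\mu\le\int\phi\,d\mu .$$
Exhausting $\Omega$ by compact sets, we obtain
$$f_\#(\Lambda_T\,\mu|_\Omega)\le\mu,\qquad g_\#(\Lambda_S\,\mu|_{f(\Omega)})\le\mu .\tag{B.2}$$
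The second inequality is the first one applied to $g$, because $\{S\in H\}=f(\Omega)$. In particular, $\Omega\subset\mathcal A_\mu$ up to a null set.

**Step 4: the density.** By (B.2), $f$ and $g$ preserve null sets between $\Omega$ and $f(\Omega)$. We can therefore pass to the limit in (B.1). Together with (A.1), this gives $\Lambda_T(u)\Lambda_S(f(u))=1$ almost everywhere on $\Omega$. For Borel $B\subset\Omega$, (B.2) now yields
$$\mu(f(B))=\int_{f(\Omega)}(\mathbf 1_B\Lambda_T)(g(y))\,\Lambda_S(y)\,d\mu(y)\le\int_B\Lambda_T\,d\mu\le\mu(f(B)).$$
Thus $f_\#(\Lambda_T\mu|_\Omega)=\mu|_{f(\Omega)}$, which is (2.1). ∎

### B.2. Proof of Theorem 3.1

We use three classical facts about Gaussian measures [2]:

- A Borel affine subspace has measure zero or one.
- A Borel linear functional on a subspace of full measure has a Gaussian law, possibly degenerate.
- Gaussian measures that are not mutually singular have the same Cameron–Martin space.

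If all $a_i\in H$, apply Theorem 2.4(b) to $f$ and to $g$ to obtain $\mu_f\sim\mu$. Conversely, suppose that $\mu_f\not\perp\nu$. We must show that all $a_i\in H$.

**Step 1.** The variables $\langle v(t),w_i\rangle$ solve a closed analytic ODE with bounded right side. Writing $x(u)=(\langle u,w_i\rangle)_{i\le d}$, we therefore have
$$T(u)=\sum_ia_i\psi_i(x(u)),$$
where each $\psi_i$ is bounded and real analytic. Moreover, $\psi_i(Rx)\to\operatorname{sign}x_i$ as $R\to\infty$ whenever $x_i\neq0$. By Theorem 2.4(a), with $K=L-I$,
$$T(u)-m-Ku\in H_\nu\quad\text{with positive probability.}\tag{B.3}$$

**Step 2.** Let $Y=H_\nu+\operatorname{span}\{a_i\}$, and let $\varphi$ be any linear functional on $Y$ that vanishes on $H_\nu$. Both $Y$ and the graph of $\varphi$ are $\sigma$-compact, so $\varphi$ is Borel.

By (B.3) and the zero–one law, $m+Ku\in Y$ almost surely. By the symmetry of $\mu$, $m\in Y$. Hence $x(u)$ and $\zeta(u)=\varphi(m+Ku)$ are jointly Gaussian.

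The analytic function $\sum_i\varphi(a_i)\psi_i(x)-\zeta$ of this Gaussian vector vanishes with positive probability, and therefore almost surely. Thus $\zeta$ is bounded, and so it is constant. By continuity, $\sum_i\varphi(a_i)\psi_i(x(u))$ is constant on $X$.

Replace $u$ by $Ru$ and let $R\to\infty$. Then $\sum_i\varphi(a_i)\operatorname{sign}\langle u,w_i\rangle$ is constant off the distinct hyperplanes $w_i^\perp$. Crossing one hyperplane at a time gives $\varphi(a_i)=0$ for every $i$. Since $\varphi$ was arbitrary, all $a_i\in H_\nu$.

**Step 3.** Now $g-I$ takes values in $H_\nu$. Theorem 2.4(b), applied to $\nu$ after centering, gives $g_\#\nu\ll\nu$. Since $\mu\not\perp g_\#\nu$, we have $\mu\not\perp\nu$. Hence $H_\nu=H$. ∎

## Appendix C. Lipschitz Flows

### C.1. Proof of Theorem 2.6(a)

The argument is in the spirit of the link between small-ball probabilities and metric entropy [10].

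**Step 1.** Choose $E$ and $M$ such that (A.2) holds and $f$ is $M$-Lipschitz. Put $F(u,u')=|u-u'|^2/(2t)$. Then
$$\mathcal I(t):=\int_{E\times E}e^{-F}\,d\mu^{\otimes2}\le M^2\prod_k\Big(1+\frac{2q_k}{M^2t}\Big)^{-1/2}\le M^2e^{-\Psi_Q(t)/(2M^2)}.$$

Let $\pi$ be the Gaussian coupling of $\mu$ with itself whose coordinate pairs are independent, with correlations $\varrho_k=\lambda_k/(\lambda_k+t)$. Given a common Gaussian component, the two variables are independent and identically distributed. Hence $a:=\pi(E\times E)\ge\mu(E)^2$.

The relative entropy of $\pi$ with respect to $\mu^{\otimes2}$ is
$$-\tfrac12\sum_k\log(1-\varrho_k^2)\le\tfrac12\Psi_C(t).$$
So $\pi$ has a density $\rho$ with $\int\log_+\rho\,d\pi\le\frac12\Psi_C(t)+1$. Also $\int F\,d\pi=\sum_k\varrho_k\le\Psi_C(t)$. Jensen's inequality gives
$$\mathcal I(t)\ge\int_{E\times E}e^{-F-\log_+\rho}\,d\pi\ge a\exp\Big(-\frac{2\Psi_C(t)+1}{a}\Big).$$
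Comparing the two bounds shows that $\Psi_Q\le c\Psi_C$ on $(0,1]$. The same argument for $g$ gives the reverse bound.

**Step 2.** If $\lambda_k\asymp k^{-\alpha}$, then $\Psi_Q(t)\asymp t^{-1/\alpha}$. The inequality $k\log2\le\Psi_Q(q_k)$ gives $q_k\le c_1k^{-\alpha}$.

For the lower bound, take an integer $J$ and put $t=(Jk)^{-\alpha}$. The terms of $\Psi_Q(t)$ with index at most $k$ or greater than $J^2k$ contribute at most
$$Jk\int_{(0,1/J)\cup(J,\infty)}\log(1+c_1x^{-\alpha})\,dx .$$
For a large fixed $J$, this is at most $\Psi_Q(t)/2$. The remaining terms then give $J^2k\log(1+q_k/t)\ge c_2Jk$. Hence $q_k\ge c_3k^{-\alpha}$. ∎

### C.2. A Finite-Dimensional Construction

We compress one Gaussian coordinate by a large factor with almost no distortion. Oscillating sums of other coordinates imitate Gaussian variables at all the intermediate scales. A rotation then moves each variable one step down this ladder of scales. The use of fine oscillations is inspired by Nash's corrugations [17].

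**Lemma C.1.** *Let $\eta,\tau\in(0,1)$, and let $N\ge2$ be even. There are an integer $n$ and a bounded smooth vector field $h$ on $\mathbb R\times\mathbb R^{Nn}$ satisfying*
$$\|Dh\|\le17,\qquad|\langle Dh\,\xi,\xi\rangle|\le11\eta|\xi|^2,\tag{C.1}$$
*with the following property. Let $\gamma$ be any product of $Nn$ centered Gaussian laws with standard deviations at least $n$, and put*
$$\gamma_0=\mathcal N(0,1)\otimes\gamma,\qquad\gamma_1=\mathcal N(0,e^{-2\eta(N+1)})\otimes\gamma .$$
*Then the time-one map $f$ of $h$ satisfies $d_{\rm TV}(f_\#\gamma_0,\gamma_1)\le\tau$.*

*Proof.* **Step 1: a linear flow.** Put $r_j=e^{-\eta j}$. The cyclic shift
$$\Pi(p_0,\dots,p_N)=(p_N,p_0,\dots,p_{N-1})$$
has determinant one. Hence $\Pi=e^J$ for a skew matrix $J$ with $\|J\|\le\pi$. Put $A=J-\eta I$. Then $\|A\|\le4$ and $\operatorname{Tr}A=\log r_{N+1}$. For $p'=e^Ap=e^{-\eta}\Pi p$,
$$\frac{p_0'^2}{r_{N+1}^2}+\sum_{j=1}^N\frac{p_j'^2}{r_j^2}=p_0^2+\sum_{j=1}^N\frac{p_j^2}{r_j^2}.\tag{C.2}$$

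Choose $R$ with $2(N+1)/R^2\le\tau/2$. Let $\chi:[0,\infty)\to[0,1]$ be smooth and compactly supported, equal to $1$ on $[0,R+1]$, with $|s\chi'(s)|\le\eta$. The field $b(p)=\chi(|p|)Ap$ satisfies
$$\|Db\|\le8,\qquad|\langle Db\,\xi,\xi\rangle|\le5\eta|\xi|^2 .$$
None of these objects depends on $n$.

**Step 2: the vector field.** Write $w=(z,(x_{ji}))$, with $1\le j\le N$ and $1\le i\le n$. Define
$$\Phi_0=z,\qquad\Phi_j=r_j\sqrt{\frac2n}\sum_{i=1}^n\sin\frac{x_{ji}}{r_j},\qquad h=\sum_{j=0}^Nb_j(\Phi)\nabla\Phi_j .$$
The gradients $\nabla\Phi_j$ are mutually orthogonal. Their squared lengths are $\beta_0=1$ and
$$\beta_j=1+\frac1n\sum_i\cos\frac{2x_{ji}}{r_j}\le2 .$$
In particular, $|h|\le\sqrt2\sup|b|$. For $j\ge1$, we have $\Delta\Phi_j=-\Phi_j/r_j^2$, while $\|D^2\Phi_j\|$ and $|\nabla\beta_j|$ are uniformly $O(n^{-1/2})$. Hence
$$Dh=D\Phi^*\,Db(\Phi)\,D\Phi+O(n^{-1/2})$$
in operator norm. This proves (C.1) for large $n$.

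**Step 3: the trajectories.** Let $w(0)=w$ have law $\gamma_0$, and put $p(t)=\Phi(w(t))$. Since $\mathbb E\Phi_j^2\le2$, the event $\{|p(0)|\le R\}$ has probability at least $1-\tau/2$. We work on this event. Below, $o(1)$ denotes convergence to zero in probability as $n\to\infty$, uniformly in $t\in[0,1]$ and in $\gamma$.

At time zero, $\beta_j$ has mean $1+O(e^{-2n^2})$ and variance at most $1/n$. The bounds on $h$ and $\nabla\beta_j$ then give $\beta_j(w(t))=1+o(1)$. Thus
$$\dot p_j=\beta_jb_j(p)=b_j(p)+o(1).$$
Since $e^{tA}$ is a contraction, Gronwall's inequality gives $p(t)=e^{tA}p(0)+o(1)$. Consequently,
$$\operatorname{div}h=\sum_{j=0}^N\beta_j\partial_jb_j(p)-\sum_{j=1}^N\frac{b_j(p)p_j}{r_j^2}=\operatorname{Tr}A-\frac d{dt}\sum_{j=1}^N\frac{p_j^2}{2r_j^2}+o(1).$$
Integrating and using (C.2), we obtain
$$\log\det Df(w)=\log r_{N+1}+\frac{z(1)^2}{2r_{N+1}^2}-\frac{z(0)^2}2+o(1).\tag{C.3}$$

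**Step 4: the densities.** Let $s_{ji}\ge n$ be the standard deviations in $\gamma$. The displacement $|x(1)-x(0)|$ is bounded independently of $n$, and
$$\mathbb E\sum_{j,i}x_{ji}(0)^2/s_{ji}^4\le N/n .$$
By the Cauchy–Schwarz inequality, the logarithm of the density of $\gamma$ changes by $o(1)$ between $x(0)$ and $x(1)$.

Let $\rho_0,\rho_1$ be the densities of $\gamma_0,\gamma_1$. The contribution of $z$ to $\log(\rho_1(f(w))/\rho_0(w))$ cancels the main terms in (C.3). Therefore
$$\Lambda(w):=\frac{\rho_1(f(w))\det Df(w)}{\rho_0(w)}=1+o(1)$$
on our event. For large $n$, it follows that
$$d_{\rm TV}(f_\#\gamma_0,\gamma_1)=\int(1-\Lambda)_+\,d\gamma_0\le\tau .\qquad∎$$

### C.3. Proof of Theorem 2.6(b)

We use Kakutani's theorem [8]. Two product measures with equivalent factors are equivalent if the squared Hellinger distances between the factors are summable, and are singular otherwise.

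Put $\eta=\varepsilon/11$. For each $l\ge1$, apply Lemma C.1 with $N=2l$ and $\tau=2^{-l}$, obtaining $n_l$ and $h_l$. We choose disjoint blocks of eigenvector coordinates inductively.

For the variables $x$ of block $l$, take $2ln_l$ indices larger than all those used before. For the variable $z$, take a still larger index $k_l$ such that, with $\sigma_l=\sqrt{\lambda_{k_l}}$,

- $\sqrt{\lambda_i}\ge n_l\sigma_l$ for every $x$-index $i$ of the block;
- $\sigma_l\sup|h_l|\le2^{-l}$;
- $\lambda_{k_l+1}\le e^{-2\eta(2l+1)}\lambda_{k_l}$.

This is possible because $\lambda_k\to0$ and $\liminf\lambda_{k+1}/\lambda_k=0$.

Let $h$ act as $\sigma_lh_l(\cdot/\sigma_l)$ on block $l$, and as zero on the remaining coordinates. It is bounded. By (C.1), it is $17$-Lipschitz and satisfies
$$|\langle h(u)-h(u'),u-u'\rangle|\le\varepsilon|u-u'|^2 .$$
Gronwall's inequality gives the two-sided bound on $f$.

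Define $Qe_k=q_ke_k$, where $q_{k_l}=e^{-2\eta(2l+1)}\lambda_{k_l}$ and $q_k=\lambda_k$ for all other $k$. The third condition makes $(q_k)$ nonincreasing, and clearly $\liminf q_k/\lambda_k=0$.

Both $\mu_f$ and $\nu=\mathcal N(0,Q)$ are products over the blocks and the remaining coordinates. On the remaining coordinates their factors coincide. On block $l$ the factors are equivalent, and their total variation distance is at most $2^{-l}$. The squared Hellinger distances are therefore summable, so $\mu_f\sim\nu$. The last assertion follows from Corollary 2.3. ∎
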